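\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks

\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\qed}{\hfill$\blacksquare$}
\newcommand{\F}{\mathcal F}
\newcommand{\V}{\mathcal V}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cR}{\mathcal R}
\newcommand{\cD}{\mathcal D}
\newcommand{\X}{\mathbb X}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Nonlinear Payoff Mechanisms for\\ Concave Task Allocation Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study task allocation games, in which a large population of agents
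follows payoffs to work off jobs that keep arriving. Park and
Barreiro-Gomez gave conditions under which a linear payoff mechanism is
$\delta$-antipassive and has the optimal allocation as an equilibrium.
Their convergence result assumes that the remaining jobs stay bounded,
and it places the limit near the optimum only under strong regularization.

We construct an explicit $\delta$-antipassive mechanism, depending on
the remaining jobs and the strategy profile, for all smooth reduction
rates that increase with the former and are concave in the latter. Under
three standard revision protocols, the remaining jobs converge from every
interior initial state and for every feasible growth rate, with no
boundedness assumption. For a known growth rate, a constant offset makes
any interior optimum the limit. If a power of each rate is jointly
concave and the cost is, for example, the squared $2$-norm, a dynamic
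variant needs neither the growth rate nor the optimum. It attains the
minimum cost under the two unregularized protocols, and the minimum up to
an explicit error under the regularized one. We also prove that the
earlier conditions imply global convergence to the exact optimum at every
regularization level, and we exhibit concave games in which no nontrivial
mechanism based on the remaining jobs alone is $\delta$-antipassive.
\end{abstract}

\section{Introduction}

We consider how to reward a large population of agents so that it divides
itself well among finitely many tasks. Jobs enter each task at a constant
rate. They leave at a rate that depends on the vector $q$ of remaining
jobs and on the distribution $x$ of the agents over their strategies. The
agents react only to a payoff vector $p$, and the designer wants $q$ to
settle where a cost $c(q)$ is smallest.

Such games model robot teams that collect resources \cite{PZL}, as well
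as sensor scheduling and water distribution \cite{PB}. The first two have
reduction rates that saturate, so a poor allocation lets $q$ grow without
bound. Boundedness is therefore part of what a design has to deliver, and
it should survive an error in the assumed growth rate.

The closest work is that of Park and Barreiro-Gomez \cite{PB}, who apply
the passivity theory of population games \cite{San,FS,PMS} to mechanisms
$p=Gq$. Their Theorem~1 gives three conditions on the matrix $G$ under
which the game is $\delta$-antipassive and an optimal state
$(q^*,x^*)$ is an equilibrium. They deduce convergence to the set of
equilibria if $q(t)$ is bounded, and they show that the equilibrium
profiles approach $x^*$ as a regularization weight $\eta$ tends to
infinity. They leave nonlinear mechanisms for future work. Park
\cite{P24} studies estimated payoffs with $p=q$ and one strategy per
task, where $q$ is capped and the equilibrium is assumed unique. Park and
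Bezerra \cite{PBe} study finite populations. They assume antipassivity,
boundedness and uniqueness, and they name the removal of prior knowledge
of $x^*$ as a future direction. Related mechanisms steer a coupled system
to a preselected equilibrium \cite{CMLA} or enforce given constraints on
$x$ \cite{MQO}. Feedback optimization, as in \cite{CCCD}, handles unknown
disturbances when the controller sets the plant input itself.

We improve \cite[Theorem~1]{PB} in three respects.
\begin{itemize}
\item \emph{Class of games.} Every smooth game whose rates increase in
$q$ and are concave in $x$ has an explicit $\delta$-antipassive mechanism
$p=G(q,x)$ (Theorem~\ref{thm:main}, Corollary~\ref{cor:concave}). Neither
nonlinearity nor dependence on $x$ can be avoided in general
(Proposition~\ref{prop:limits}).
\item \emph{Conclusion.} Under this mechanism $q(t)$ is bounded and
converges to a unique limit, from every interior initial state and for
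every feasible growth rate. Under the hypotheses of \cite{PB}, the linear
mechanism converges globally to $(q^*,x^*)$ for every $\eta>0$
(Proposition~\ref{prop:linear}).
\item \emph{Prior knowledge.} Under a joint concavity condition on the
rates and for a class of separable convex costs, a single dynamic
mechanism is optimal for all feasible growth rates, up to a term that
vanishes for unregularized protocols (Theorem~\ref{thm:unknown}). For the
$\infty$-norm cost and one strategy per task, $p=q$ already plays this
role \cite{PZL,P24}.
\end{itemize}

Several ingredients are borrowed. Weighting service by backlog is the
MaxWeight principle \cite{TE}. Our antistorage function extends the
integrals used in \cite{PB,P24}, and in Corollary~\ref{cor:concave} it
becomes the Krasovskii function known from saddle-point dynamics
\cite{FP}. Theorem~\ref{thm:unknown} uses virtual queues \cite{Neely}.

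Section~\ref{sec:problem} sets up the model, Section~\ref{sec:design}
states the results, and Section~\ref{sec:examples} gives closed-form
designs. Section~\ref{sec:conclusions} concludes. All proofs are in the
Appendix.

\section{Problem Description}\label{sec:problem}

There are $m$ tasks, $n\ge2$ strategies and a population of mass $M>0$.
Let $\X=\{x\in\R^n_+ : \one^Tx=M\}$, let $\X^\circ$ consist of its points
with positive entries, and call
$\mathbb D=(0,\infty)^m\times\X^\circ$ the set of interior states. We
write $e_j$ for a standard basis vector, $[a]_+=\max\{a,0\}$, and
$\cD(x\|\theta)=\sum_jx_j\log(x_j/\theta_j)$. Inequalities between
vectors are entrywise. Gradients of functions on $\X$ are determined up
to multiples of $\one$, and the choice will not matter.

\subsection{Task Allocation Games}

As in \cite{PB}, the remaining jobs obey
\begin{align}\label{eq:q}
\dot q_i=w_i-\F_i(q_i,x),\qquad i=1,\dots,m,
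\end{align}
with growth rate $w$ and reduction rate $\F$. The stationary points form
the set
\[
\mathbb O_w=\{(q,x)\in\R^m_+\times\X:\F(q,x)=w\}.
\]

\begin{assumption}\label{as:F}
Each $\F_i:\R_+\times\X\to\R_+$ is continuous, and is $C^1$ on
$(0,\infty)\times\X^\circ$. If $s<s'$, then $\F_i(s,x)<\F_i(s',x)$ unless
both sides are zero.
\end{assumption}

We call $w$ \emph{feasible} if $\mathbb O_w\ne\emptyset$ and
$\F(0,x)<w$ for all $x\in\X$. The first requirement is necessary for
convergence. The second reduces to $w>0$ in the following examples, of
which the first two come from \cite{PZL,PB}. Put
$\phi_i(s)=R_i\tanh(\alpha_is/2)$, and let $R_i,\alpha_i,\beta_i>0$.

\begin{example}[Resource collection]\label{ex:collect}
Here $m=n$ and $\F_i=\phi_i(q_i)x_i^{\beta_i}$.
\end{example}

\begin{example}[Sensor scheduling]\label{ex:sensor}
Here $\F_i=\phi_i(q_i)\sum_{j\in\mathbb N_i}x_j^{\beta_i}$, where
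$\mathbb N_i\neq\emptyset$ lists the strategies that serve task $i$. In
the instance simulated in \cite{PB}, $m=4$ and strategies $1,\dots,6$
serve the pairs $\{1,2\}$, $\{1,3\}$, $\{1,4\}$, $\{2,3\}$, $\{2,4\}$,
$\{3,4\}$.
\end{example}

\begin{example}[Strategy-dependent saturation]\label{ex:sat}
Here $\F_i=\sum_jR_{ij}\tanh(\alpha_{ij}q_i)x_j$ with $R_{ij}\ge0$ and
$\alpha_{ij}>0$.
\end{example}

\subsection{Agent Strategy Revision Model}

The strategy profile follows an evolutionary dynamics model (EDM)
\begin{align}\label{eq:edm}
\dot x=\V(p,x).
\end{align}
The EDM of \cite{PB} is Kullback--Leibler divergence regularized learning
(KLD-RL) \cite{PL}, with parameters $\eta>0$ and $\theta\in\X$:
\begin{align}\label{eq:kld}
\V(p,x)=u(p)-x,\quad
u_j(p)=\frac{M\theta_je^{p_j/\eta}}{\sum_l\theta_le^{p_l/\eta}}.
\end{align}
We also treat the Smith and Brown--von Neumann--Nash (BNN) protocols
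\cite{San}, given respectively by
\begin{align*}
\V_j&=\textstyle\sum_l(x_l\Delta_{lj}-x_j\Delta_{jl}),
&\Delta_{jl}&=[p_l-p_j]_+,\\
\V_j&=\textstyle M\hat p_j-x_j\sum_l\hat p_l,
&\hat p_j&=[p_j-p^Tx/M]_+.
\end{align*}
For $\eta\ge0$ and $\theta\in\X^\circ$, let $\cR(x)=\eta\cD(x\|\theta)$
and define the payoff gap
\[
\Gamma(p,x)=\max_{z\in\X}\{p^T(z-x)-\cR(z)+\cR(x)\}.
\]
Our main results use only the following properties of the EDM.

\begin{assumption}\label{as:edm}
The map $\V$ is locally Lipschitz on $\R^n\times\X$, $\one^T\V=0$, and
$\V_j\ge0$ when $x_j=0$. There are $\eta\ge0$, $\theta\in\X^\circ$, a
$C^1$ function $\cS:\R^n\times\X^\circ\to\R_+$, a constant $C>0$ and, for
every $\epsilon>0$, a constant $C_\epsilon>0$ such that
\begin{subequations}
\begin{gather}
\nabla_p\cS=\V,\qquad \sigma:=-\nabla_x^T\cS\,\V\ge0,\label{eq:pass}\\
\Gamma\le C(1+\cS),\label{eq:gapS}\\
\max\{\Gamma,\ \|\V\|_1,\ (p-\nabla\cR)^T\V\}
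\le\epsilon+C_\epsilon\sigma.\label{eq:diss}
\end{gather}
\end{subequations}
\end{assumption}

Condition \eqref{eq:pass} is $\delta$-passivity. Together with
$\one^T\V=0$, it implies that $\cS$ and $\V$ do not change when a
multiple of $\one$ is added to $p$.

\begin{problem}
Find a payoff mechanism with the following properties.
\begin{enumerate}
\item[(R1)] For every feasible $w$ and every initial state in
$\mathbb D$, $q(t)$ converges and $(q(t),x(t))$ approaches $\mathbb O_w$.
\item[(R2)] For a given nominal $w$, or better for every feasible $w$,
the limit minimizes $c(q)$ over $\mathbb O_w$.
\end{enumerate}
\end{problem}

One mechanism must serve for all $w$ in (R1). This excludes simply
driving $x$ to a precomputed profile, since in Example~\ref{ex:collect}
every fixed profile is overloaded by some feasible $w$.

\section{Payoff Mechanism Design}\label{sec:design}

A mechanism $p=G(q,x)$ is \emph{$\delta$-antipassive} for \eqref{eq:q} if
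some $C^1$ function $\cL:\mathbb D\to\R_+$ satisfies
\begin{align}\label{eq:anti}
\tfrac{\mathrm d}{\mathrm dt}\cL(q,x)\le-\dot p^T\dot x
\end{align}
along \eqref{eq:q}, for every $C^1$ trajectory $x(t)$ in $\X^\circ$. In
the closed loop, $\cS+\cL$ is then nonincreasing. This alone does not
bound $q$, because the sublevel sets of $\cS+\cL$ can be unbounded. We
obtain the bound from \eqref{eq:gapS} and \eqref{eq:diss}, which the
standard protocols satisfy.

\begin{lemma}\label{lem:edm}
Assumption~\ref{as:edm} holds for KLD-RL with any $\eta>0$ and
$\theta\in\X^\circ$. It holds with $\eta=0$ for the Smith and BNN
protocols.
\end{lemma}

We use mechanisms of the form
\begin{align}\label{eq:mech}
p=\nabla_x\Phi,\quad
\Phi(q,x)=\Phi_0(x)+\sum_{i=1}^m\int_0^{q_i}\!H_i(s,x)\,\mathrm ds,
\end{align}
where $\Phi_0$ and $H_i$ are continuous on $\X$ and $\R_+\times\X$, and
$\Phi$ is $C^2$ on $\mathbb D$. The function $H_i$ scores the service
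that task $i$ receives. Taking $\Phi_0=0$ and $H_i=G_i^Tx$, with $G_i$
the $i$-th column of a matrix $G$, gives $p=Gq$. We impose two
conditions, neither of which involves $w$.
\begin{enumerate}
\item[(C1)] Each $\Phi(q,\cdot)$ is concave on $\X$, and each
$H_i(\cdot,x)$ is nondecreasing.
\item[(C2)] For $s>0$ and $x\in\X$ we have $\F_i(s,x)=f_i(s,H_i(s,x))$.
Here $f_i$ and $\partial_sf_i$ are continuous on $(0,\infty)\times\R$,
$\partial_sf_i\ge0$, and each $f_i(s,\cdot)$ is an increasing bijection
of $\R$.
\end{enumerate}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:F} and \ref{as:edm} hold, and let \eqref{eq:mech}
satisfy (C1) and (C2). For every feasible $w$:
\begin{enumerate}
\item[(i)] The mechanism is $\delta$-antipassive.
\item[(ii)] There is exactly one $\bar q\in\R_+^m$ for which the set
\[
\mathbb E=\Big\{x\in\argmax_{z\in\X}\big(\Phi(\bar q,z)-\cR(z)\big):
\F(\bar q,x)=w\Big\}
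\]
is nonempty.
\item[(iii)] Every solution of \eqref{eq:q}, \eqref{eq:edm},
\eqref{eq:mech} that starts in $\mathbb D$ exists and stays in
$\mathbb D$ for all $t\ge0$. It satisfies $q(t)\to\bar q$ and
$\operatorname{dist}(x(t),\mathbb E)\to0$.
\item[(iv)] Under KLD-RL, $\mathbb E$ is a single point
$\bar x\in\X^\circ$, and $(\bar q,\bar x)$ is globally asymptotically
stable on $\mathbb D$.
\end{enumerate}
\end{theorem}

Thus (R1) holds. For (R2), let $(q^*,x^*)$ minimize $c$ over
$\mathbb O_w$ at the nominal $w$. Adding a constant vector $b$ to $p$
preserves (C1) and (C2). If $x^*\in\X^\circ$, choose $b$ so that
\begin{align}\label{eq:offset}
p(q^*,x^*)=\nabla\cR(x^*).
\end{align}
Then $x^*$ maximizes the concave function $\Phi(q^*,\cdot)-\cR$, so
$\bar q=q^*$ by (ii). If $\theta=x^*$ or $\eta=0$, we may take the right
side of \eqref{eq:offset} to be zero, and one offset serves for all
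$\eta$. For $\eta=0$, a boundary point $x^*$ is also allowed whenever
$\Phi(q^*,\cdot)$ has a supergradient there: we subtract that
supergradient from $p$.

In a concave game, the rate itself can serve as the score.

\begin{corollary}\label{cor:concave}
Let Assumptions~\ref{as:F} and \ref{as:edm} hold, and let each $\F_i$ be
concave in $x$ and $C^2$ on $\R_+\times\X^\circ$. For all $k_i>0$ and
$b\in\R^n$, Theorem~\ref{thm:main} applies to
\begin{align}\label{eq:concave}
p=b+\sum_{i=1}^mk_i\int_0^{q_i}\nabla_x\F_i(s,x)\,\mathrm ds,
\end{align}
with $\cL=\frac12\sum_ik_i(\F_i-w_i)^2$. Under KLD-RL, if all
$\partial\F_i/\partial q_i$ are positive on $\mathbb D$, each solution
converges exponentially.
\end{corollary}

If $\F$ is affine in $x$, then \eqref{eq:concave} has the form $p=G(q)$
proposed for study in \cite{PB}.

The offset \eqref{eq:offset} requires $w$ and a solution of the
stationary optimization problem. We now dispense with both.

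\begin{assumption}\label{as:joint}
Each $\F_i(s,x)$ vanishes at $s=0$, is differentiable in $s>0$ for every
$x\in\X$, and is positive and $C^2$ on $(0,\infty)\times\X^\circ$. For
some $a_i>0$, $B_i=\F_i^{a_i}$ is jointly concave on $\R_+\times\X$. The
cost is $c(q)=\sum_ic_i(q_i)$, where $c_i$ is $C^1$ on $\R_+$, is $C^2$
with $c_i''>0$ on $(0,\infty)$, and satisfies $c_i(0)=c_i'(0)=0$ and
$c_i'(s)\to\infty$ as $s\to\infty$.
\end{assumption}

Define $r_i(\lambda_i,x)=\argmax_{s\ge0}\{\lambda_iB_i(s,x)-c_i(s)\}$,
and consider the mechanism with internal state $\xi\in\R^m$ given by
\begin{subequations}\label{eq:dyn}
\begin{align}
\dot\xi&=\F(q,x)-\F(r(\lambda,x),x),\quad \xi(0)=0,\\
\lambda&=q+\xi,\\
p&=\textstyle\sum_i\lambda_i\nabla_xB_i(s,x)\big|_{s=r_i(\lambda_i,x)}.
\end{align}
\end{subequations}
It uses $\F$, $c$ and measurements of $(q,x)$. It does not use $w$, the
optimal state or the protocol.

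\begin{theorem}\label{thm:unknown}
Under Assumptions~\ref{as:F}--\ref{as:joint}, the mechanism
\eqref{eq:dyn} satisfies (R1). For every feasible $w$, the limit $\bar q$
of $q(t)$ obeys
\[
c(\bar q)\le c(q')+\eta\cD(x'\|\theta)\quad
\text{for all }(q',x')\in\mathbb O_w.
\]
In particular, the Smith and BNN protocols attain the minimum cost for
every feasible $w$. KLD-RL with uniform $\theta$ attains it up to
$\eta M\log n$.
\end{theorem}

We next return to the hypotheses of \cite[Theorem~1]{PB}, which are not
phrased in terms of (C2). There, $\F$ is $C^1$ on $\R_+^m\times\R_+^n$,
$\partial\F_i/\partial q_i>0$, and $\F(0,x)\le w$ for $x\in\X$. A $C^1$
map $g:\R^m_+\to\R^n_+$ satisfies $\F(q,g(q))=w$, and
$(q^*,x^*)\in\mathbb O_w$ is optimal. The conditions on $G$, for
$(q,x)\in\R^m_+\times\R^n_+$ and all $i,j$, are\footnote{In \cite{PB} the
strict inequality in \eqref{eq:sign} is printed for all $i$ at every
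nonstationary point. It cannot hold where $\F_i=w_i$, so we omit those
cases. This only weakens the hypothesis.}
\begin{subequations}\label{eq:old}
\begin{gather}
G\nabla_x\F(q,x)\text{ is symmetric},\label{eq:sym}\\
(\F_i-w_i)\,G_i^T(x-g(q))>0\ \text{ if }\F_i\ne w_i,\label{eq:sign}\\
x_j^*>0\implies(Gq^*)_j=\textstyle\max_l(Gq^*)_l.\label{eq:row}
\end{gather}
\end{subequations}

\begin{proposition}\label{prop:linear}
Under these hypotheses, let $p=Gq$ and use KLD-RL with $\theta=x^*$,
where $x^*$ may have zero entries. For every $\eta>0$, every solution
starting in $\R^m_+\times\X$ converges to $(q^*,x^*)$.
\end{proposition}

Hence the boundedness assumption of \cite[Lemma~1]{PB} and the limit
$\eta\to\infty$ of \cite[Proposition~1]{PB} are both unnecessary. Our
last result shows why we allow nonlinearity and dependence on $x$, and
why Assumption~\ref{as:F} alone is not enough.

\begin{proposition}\label{prop:limits}
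\mbox{}
\begin{enumerate}
\item[(i)] Let Assumption~\ref{as:F} hold with $\F(0,\cdot)=0$, and let
$p=Gq$ be $\delta$-antipassive for some $w$. If $G_i$ is not a multiple
of $\one$, then $\nabla_x\F_i\in\operatorname{span}\{G_i,\one\}$
throughout $\mathbb D$.
\item[(ii)] Take the four-task instance of Example~\ref{ex:sensor} with
all $\beta_i=\beta\ne1$. If a $C^1$ mechanism $p=G(q)$ is
$\delta$-antipassive for some $w$, then every difference $p_j-p_l$ is
constant.
\item[(iii)] There is a smooth game satisfying Assumption~\ref{as:F},
with $m=n=2$, that has the following property. For no locally Lipschitz
$p=G(q,x)$ and no EDM satisfying Assumption~\ref{as:edm} does the closed
loop on $\mathbb D$ have a globally asymptotically stable equilibrium for
every feasible $w$.
\end{enumerate}
\end{proposition}

\section{Design Examples}\label{sec:examples}

\subsection{Example~\ref{ex:collect}}
Take $\Phi_0=0$, $H_i=k_ix_i$ and
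$f_i(s,y)=\phi_i(s)[y/k_i]_+^{\beta_i}+\min\{y,0\}$. Conditions (C1) and
(C2) hold for all $\beta_i>0$ and give $p_i=k_iq_i$. Every stationary
profile lies in $\X^\circ$. With $k_i=1/q_i^*$, we obtain $q(t)\to q^*$
under Smith, under BNN, and under KLD-RL with $\theta=x^*$ and any
$\eta>0$. The map $g$ does not exist at $q=0$ in this example, and
Theorem~\ref{thm:main} does not need it.

\subsection{Example~\ref{ex:sensor}}
Let $\beta_i\le1$. With $H_i=k_i\sum_{j\in\mathbb N_i}x_j^{\beta_i}$ and
$f_i(s,y)=\phi_i(s)[y/k_i]_++\min\{y,0\}$, Theorem~\ref{thm:main} applies
to
\[
p_j=b_j+\sum_{i:\,j\in\mathbb N_i}k_i\beta_i\,q_i\,x_j^{\beta_i-1}.
\]
For $\beta_i=1$ and $b=0$, this is the matrix structure used in
\cite{PB}. For a common exponent below one,
Proposition~\ref{prop:limits}(ii) rules out every nontrivial
$\delta$-antipassive design $p=G(q)$ in the four-task instance.

\subsection{Example~\ref{ex:sat}}
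Formula \eqref{eq:concave} becomes
\[
p_j=b_j+\sum_ik_i\frac{R_{ij}}{\alpha_{ij}}\log\cosh(\alpha_{ij}q_i).
\]
Suppose each task is served by two strategies with different
$\alpha_{ij}$ and is not served by some third strategy. Then the
direction of $\nabla_x\F_i$ modulo $\one$ changes with $q_i$. By
Proposition~\ref{prop:limits}(i), a linear $\delta$-antipassive mechanism
must pay all strategies equally.

\subsection{Unknown growth rates}
A weighted geometric mean of nonnegative concave functions is concave.
With $c(q)=\|q\|_2^2$, Assumption~\ref{as:joint} therefore holds in
Example~\ref{ex:collect} with $a_i=1/(1+\beta_i)$, and in
Example~\ref{ex:sensor} with $a_i=1/2$ when $\beta_i\le1$. It also holds
with $a_i=1/2$ for the reservoir model $\F_i=q_ix_i/\ell_i$ of \cite{PB},
where
\[
r_i=\Big(\frac{\lambda_i^2x_i}{16\ell_i}\Big)^{1/3},\qquad
p_i=\frac{2r_i^2}{x_i}.
\]

\section{Conclusions}\label{sec:conclusions}
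Integrating the marginal reduction rate over the remaining jobs gives a
$\delta$-antipassive mechanism for smooth concave task allocation games.
From interior initial states, it makes the remaining jobs converge for
every feasible growth rate. Under Assumption~\ref{as:joint}, applying the
general design to virtual queues also removes the need to know the
optimum. We have not treated nonseparable costs with unknown growth
rates, unknown $\F$, delays or finite populations.

\appendix

\subsection{Proof of Lemma~\ref{lem:edm}}
The storage functions below are known \cite{HS,FS,PL}. The conditions on
$\V$ and the identity $\nabla_p\cS=\V$ follow by inspection and
differentiation. For the inequalities we use the fact that, if $0<a<a'$
and $\epsilon>0$, then $t^a\le\epsilon+C't^{a'}$ on $\R_+$ for some $C'$.

For KLD-RL, $p^Tz-\cR(z)$ equals $-\eta\cD(z\|u)$ plus a term independent
of $z$. Take $\cS=\Gamma=\eta\cD(x\|u)$. Then
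\[
\sigma=(p-\nabla\cR)^T\V=\eta\cD(x\|u)+\eta\cD(u\|x).
\]
So $\sigma\ge\Gamma$, and $\sigma\ge\eta\|\V\|_1^2/M$ by Pinsker's
inequality.

For Smith, take $\cS=\sum_jx_j\nu_j$ with
$\nu_j=\frac12\sum_l\Delta_{jl}^2$. If $p_l>p_j$, then
$\nu_j-\nu_l\ge\frac12\Delta_{jl}^2$. Hence
\[
\sigma=\sum_{j,l}x_j\Delta_{jl}(\nu_j-\nu_l)
\ge\tfrac12\sum_{j,l}x_j\Delta_{jl}^3.
\]
Moreover, $\Gamma$ and $\|\V\|_1$ are at most
$2\sum_{j,l}x_j\Delta_{jl}$, and $p^T\V=\sum_{j,l}x_j\Delta_{jl}^2$.

For BNN, take $\cS=\frac M2\|\hat p\|_2^2$. Then
$p^T\V=M\|\hat p\|_2^2$, $\sigma=M\|\hat p\|_1\|\hat p\|_2^2$,
$\Gamma=M\|\hat p\|_\infty$ and $\|\V\|_1\le2M\|\hat p\|_1$.

In each case, \eqref{eq:gapS} and \eqref{eq:diss} follow. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
For $s>0$, let $\gamma_i(s)$ solve $f_i(s,\gamma_i(s))=w_i$. By (C2),
$\gamma_i$ is continuous and nonincreasing. Therefore
\[
A_i(s,x)=H_i(s,x)-\gamma_i(s)
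\]
is continuous, is nondecreasing in $s$, and has the same sign as
$\F_i(s,x)-w_i$.

\emph{Step 1: Antipassivity.} Define
\[
\cL(q,x)=\sum_i\int_{\gamma_i(q_i)}^{H_i(q_i,x)}
(f_i(q_i,y)-w_i)\,\mathrm dy.
\]
This function is nonnegative and vanishes exactly when $\F(q,x)=w$. Put
$I_i(s,y)=\int_0^y(f_i(s,v)-w_i)\,\mathrm dv$, which is $C^1$. The $i$-th
term of $\cL$ is $I_i(q_i,H_i)-\min_yI_i(q_i,y)$. The minimizer
$\gamma_i(s)$ is unique and continuous, so by the envelope theorem the
minimum is $C^1$ in $s$, with derivative $\partial_sI_i(s,\gamma_i(s))$.
Thus $\cL$ is $C^1$ on $\mathbb D$. Using $f_i(q_i,H_i)-w_i=-\dot q_i$
and $\dot p=\sum_i\dot q_i\nabla_xH_i+\nabla_x^2\Phi\,\dot x$, we get
\begin{multline}\label{eq:Ldot}
\dot\cL+\dot p^T\dot x=\dot x^T\nabla_x^2\Phi\,\dot x
-\sum_i\partial_sH_i\,\dot q_i^2\\
+\sum_i\dot q_i\int_{\gamma_i}^{H_i}\partial_sf_i(q_i,y)\,\mathrm dy.
\end{multline}
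The first two terms on the right are nonpositive by (C1). So is the
third, because $\partial_sf_i\ge0$ and $H_i-\gamma_i$ has the sign of
$-\dot q_i$. This proves (i).\footnote{The definition in \cite{PB} also
asks that $\nabla_q^T\cL\,\dot q=0$ only if $\dot q=0$. This holds when
each $f_i$ is $C^1$ and $\partial_s\F_i>0$. Indeed,
$\nabla_q^T\cL\,\dot q$ consists of the last two terms of
\eqref{eq:Ldot}, and by the chain rule $\partial_sH_i$ and
$\partial_sf_i(q_i,H_i)$ cannot both vanish.}

\emph{Step 2: First estimates.} Consider a closed-loop solution on its
maximal interval of existence in $\mathbb D$, and put $E=\cS+\cL\ge0$. By
\eqref{eq:pass} and \eqref{eq:anti}, $\dot E\le-\sigma$. With
\eqref{eq:gapS}, this gives
\begin{align}\label{eq:apriori}
E\le E(0),\qquad\int\sigma\,\mathrm dt\le E(0),\qquad\Gamma\le\Gamma_0
\end{align}
for a constant $\Gamma_0$. Since $\F(0,\cdot)<w$ on the compact set $\X$,
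each $\dot q_i$ is positive when $q_i$ is small. Hence $q_i(t)\ge s_0$
for all $i$ and $t$, for some $s_0>0$. Concavity of $\Phi(q,\cdot)$
yields, for all $z\in\X$,
\begin{align}\label{eq:gap}
\Phi(q,z)-\cR(z)\le\Phi(q,x)-\cR(x)+\Gamma(p,x).
\end{align}

\emph{Step 3: Boundedness of $q$.} For $q\ge s_0\one$ and $x\in\X$, let
\[
K(q,x)=\Phi(s_0\one,x)-\cR(x)+\sum_i\int_{s_0}^{q_i}A_i(s,x)\,\mathrm ds.
\]
It differs from $\Phi-\cR$ by a function of $q$ alone. Along the
solution,
\begin{align}\label{eq:Kdot}
\dot K=-\sum_iA_i\,(\F_i-w_i)+(p-\nabla\cR)^T\V,
\end{align}
and every product $A_i(\F_i-w_i)$ is nonnegative.

Fix $(\hat q,\hat x)\in\mathbb O_w$. Since $w>0$, Assumption~\ref{as:F}
gives $\F_i(\hat q_i+1,\hat x)>w_i$, so
$\kappa=\frac12\min_iA_i(\hat q_i+1,\hat x)$ is positive. As the $A_i$
are nondecreasing in $s$, $K(q,\hat x)-2\kappa\|q\|_1$ is bounded below.
Also $K(q,x)\ge K(q,\hat x)-\Gamma_0$ along the solution, by
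\eqref{eq:gap}. Using the monotonicity of $A_i$ again for the upper
bound, we find $C_1>0$ such that, along the solution,
\begin{align}\label{eq:sandwich}
2\kappa\|q\|_1-C_1\le K\le C_1+\|q\|_1\max_i[A_i(q_i,x)]_+.
\end{align}
Thus, whenever $\|q\|_1\ge N:=2C_1/\kappa$, some $i$ has
$A_i(q_i,x)\ge\kappa$.

We claim that $\F_i(s,x)-w_i$ has a positive lower bound on the set where
$s\ge s_0$ and $A_i(s,x)\ge\kappa$. On this set,
\[
H_i(s,x)\ge y(s):=\max\Big\{\gamma_i(s)+\kappa,\ \min_{z\in\X}H_i(0,z)\Big\}.
\]
The function $y$ is continuous, nonincreasing and bounded below. Let
$y_\infty$ be its limit, and choose $s_1\ge s_0$ with
$y(s_1)<y_\infty+\kappa$. Then $\gamma_i(s_1)<y_\infty$, so for
$s\ge s_1$ we have $\F_i(s,x)\ge f_i(s_1,y_\infty)>w_i$. For
$s\in[s_0,s_1]$ we have $\F_i(s,x)\ge f_i(s,y(s))$, which is continuous
in $s$ and exceeds $w_i$. The claim follows.

Consequently, there is $\epsilon>0$ such that the sum in \eqref{eq:Kdot}
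is at least $\epsilon$ whenever $\|q\|_1\ge N$. Put $U=K+C_\epsilon E$.
At such times, \eqref{eq:diss} gives
\[
\dot U\le-\epsilon+(\epsilon+C_\epsilon\sigma)-C_\epsilon\sigma=0.
\]
At times with $\|q\|_1\le N$, $U$ is bounded above by a constant, by
\eqref{eq:apriori} and the continuity of $K$. Hence $U$ is bounded above
along the whole solution. Since $U\ge K$, \eqref{eq:sandwich} shows that
$q$ is bounded.

\emph{Step 4: Existence for all time.} By concavity and
\eqref{eq:apriori},
\[
\Phi(q,Me_j)-\Phi(q,x)\le Mp_j-p^Tx\le\Gamma_0+\cR(Me_j).
\]
So $p$ is bounded modulo $\one$. As $\V_j$ is locally Lipschitz and
nonnegative at $x_j=0$, we get $\dot x_j\ge-C_2x_j$ for a constant $C_2$.
On bounded time intervals the solution thus stays in a compact subset of
$\mathbb D$, so it exists for all $t\ge0$.

\emph{Step 5: Limit points.} Let $t_k\to\infty$ with
$(q(t_k),x(t_k))\to(\bar q,\bar x)$, where $\bar x$ may lie on the
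boundary of $\X$. For all $T,\epsilon>0$, \eqref{eq:diss} gives
\[
\int_{t_k-T}^{t_k}(\Gamma+\|\dot x\|_1)\,\mathrm dt
\le2\epsilon T+2C_\epsilon\int_{t_k-T}^\infty\sigma\,\mathrm dt.
\]
By \eqref{eq:apriori}, and since $\epsilon$ is arbitrary, the left side
tends to zero. Hence $x(t_k+\cdot)\to\bar x$ locally uniformly on
$(-\infty,0]$. By the Arzel\`a--Ascoli theorem, a subsequence of
$q(t_k+\cdot)$ converges locally uniformly to a bounded solution $\rho$
of $\dot\rho=w-\F(\rho,\bar x)$ on $(-\infty,0]$.

Suppose $\dot\rho_i(\tau)\ne0$. Because $\F_i(\cdot,\bar x)$ is
nondecreasing, $\dot\rho_i$ keeps its sign at all earlier times and has
magnitude at least $|\dot\rho_i(\tau)|$ there. This contradicts
boundedness. So $\rho\equiv\bar q$ and $\F(\bar q,\bar x)=w$. Integrating
\eqref{eq:gap} over $[t_k-1,t_k]$ and passing to the limit shows that
$\bar x$ maximizes $\Phi(\bar q,\cdot)-\cR$.

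\emph{Step 6: Uniqueness.} Let $(q,x)$ and $(q',x')$ lie in
$\mathbb O_w$, with $x$ maximizing $\Phi(q,\cdot)-\cR$ and $x'$
maximizing $\Phi(q',\cdot)-\cR$. Adding the two optimality inequalities
gives
\[
\sum_i\int_{q_i'}^{q_i}\big(H_i(s,x)-H_i(s,x')\big)\,\mathrm ds\ge0.
\]
If $q_i'<s<q_i$, then $\F_i(s,x)<w_i<\F_i(s,x')$, and so
$H_i(s,x)<H_i(s,x')$ by (C2). If $q_i<s<q_i'$, these inequalities are
reversed. Every term with $q_i\ne q_i'$ is therefore negative, and
$q=q'$. Together with Step~5, this proves (ii) and (iii).

Under KLD-RL, $\cR$ is strictly convex, so $\mathbb E=\{\bar x\}$. By
Step~4, each $u_j(p(t))$ is bounded away from zero, whence
$\bar x\in\X^\circ$. As the limit in $\mathbb D$ of all solutions,
$(\bar q,\bar x)$ is the only equilibrium. The function
$E=\eta\cD(x\|u)+\cL$ is continuous on $\mathbb D$, vanishes exactly at
equilibria, and is nonincreasing along solutions. This gives Lyapunov
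stability and proves (iv). \qed

\subsection{Proof of Corollary~\ref{cor:concave}}
Take $\Phi_0=b^Tx$, $H_i=k_i\F_i$ and $f_i(s,y)=y/k_i$. Then (C1) and
(C2) hold, $\gamma_i=k_iw_i$, and $\cL$ has the stated form. Under
KLD-RL, each solution stays in a compact subset of $\mathbb D$, on which
$\partial_s\F_i\ge\mu>0$ for all $i$. From \eqref{eq:Ldot} and
$\sigma\ge\cS$ we get $\dot E\le-\cS-2\mu\cL$, so $E$ decays
exponentially. By Pinsker's inequality, $\|\dot q\|_2^2+\|\dot x\|_1^2$
is at most a constant times $E$. Integrating the velocity over
$[t,\infty)$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:unknown}}
Put $\tilde\F_i(\lambda_i,x)=\F_i(r_i(\lambda_i,x),x)$. By \eqref{eq:q}
and \eqref{eq:dyn},
\[
\dot\lambda=w-\tilde\F(\lambda,x),\qquad\lambda(0)=q(0).
\]
We apply Theorem~\ref{thm:main} to this game, with
\[
\Phi(\lambda,x)=\sum_i\max_{s\ge0}\{\lambda_iB_i(s,x)-c_i(s)\}.
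\]

\emph{Regularity.} By concavity and $B_i(0,x)=0$, we have
$B_i(s,x)\le sB_i(1,x)$ for $s\ge1$, and the reverse inequality for
$s\le1$. As $c_i$ is strictly convex and superlinear, $r_i$ exists, is
unique and is locally bounded. It is therefore continuous on
$\R_+\times\X$, and $r_i(0,x)=0$. As $c_i'(0)=0$, $r_i$ is positive on
$(0,\infty)\times\X^\circ$. For any $x\in\X$, a point $s>0$ is the
maximizer if and only if
\begin{align}\label{eq:foc}
\lambda_i\partial_sB_i(s,x)=c_i'(s).
\end{align}
On $(0,\infty)\times\X^\circ$ we have
$\lambda_i\partial_s^2B_i-c_i''<0$, so $r_i$ is $C^1$ there by the
implicit function theorem. The envelope theorem gives
$H_i:=\partial\Phi/\partial\lambda_i=\tilde\F_i^{a_i}$, and
$\nabla_x\Phi=p$ on $\mathbb D$. Both are $C^1$ on $\mathbb D$, so $\Phi$
is $C^2$ there and has the form \eqref{eq:mech} with $\Phi_0=0$.

\emph{Hypotheses of Theorem~\ref{thm:main}.} The function $\Phi$ is
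convex in $\lambda$, as a maximum of affine functions. It is concave in
$x$, as a partial maximum of a jointly concave function. This gives (C1)
and shows that $\tilde\F_i$ is nondecreasing in $\lambda_i$. Condition
(C2) holds with $f_i(s,y)=\operatorname{sgn}(y)|y|^{1/a_i}$.

If $\tilde\F_i(\lambda_i,x)=\tilde\F_i(\lambda_i',x)>0$, the two
maximizers are positive and, by Assumption~\ref{as:F}, equal. Then
\eqref{eq:foc} forces $\lambda_i=\lambda_i'$. So $\tilde\F$ satisfies
Assumption~\ref{as:F}.

Finally, let $(\hat q,\hat x)\in\mathbb O_w$. Then $\hat q>0$, and
$B_i(\cdot,\hat x)$ is concave and strictly increasing beyond $\hat q_i$,
so $\partial_sB_i(\hat q_i,\hat x)>0$. With
$\hat\lambda_i=c_i'(\hat q_i)/\partial_sB_i(\hat q_i,\hat x)$,
\eqref{eq:foc} gives $\tilde\F(\hat\lambda,\hat x)=w$. Also
$\tilde\F(0,\cdot)=0<w$. Hence $w$ is feasible for $\tilde\F$.

\emph{The limit.} By Theorem~\ref{thm:main}, $\lambda(t)\to\bar\lambda$
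and $x(t)$ approaches a compact set $\mathbb E$. For
$\bar x\in\mathbb E$, the pair $(r(\bar\lambda,\bar x),\bar x)$ lies in
$\mathbb O_w$ and maximizes
\[
J(q,x)=\textstyle\sum_i\bar\lambda_iB_i(q_i,x)-c(q)-\cR(x)
\]
over $\R^m_+\times\X$. Since $J+c$ is concave and $c$ is strictly convex,
all maximizers share the same first component $\bar q$. On $\mathbb O_w$,
the sum in $J$ equals the constant $\sum_i\bar\lambda_iw_i^{a_i}$. Thus
$c(\bar q)+\cR(\bar x)\le c(q')+\cR(x')$ for all
$(q',x')\in\mathbb O_w$, and $\cR\ge0$ gives the stated bound.

It remains to show that $q(t)\to\bar q$. The solution $q(t)$ stays
positive and satisfies $\dot q\le w$, so it exists for all time. For
small $\epsilon>0$ and all $x\in\mathbb E$,
\[
\F_i(\bar q_i-\epsilon,x)<w_i<\F_i(\bar q_i+\epsilon,x).
\]
By compactness, these inequalities hold with a uniform margin at $x(t)$
for all large $t$. By monotonicity of $\F_i$, $q_i(t)$ then enters
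$[\bar q_i-\epsilon,\bar q_i+\epsilon]$ and remains there. \qed

\subsection{Proof of Proposition~\ref{prop:linear}}
We first recall the antistorage function of \cite{PB}. By \eqref{eq:sym},
the $C^1$ function
$P(q,x)=\int_0^1x^TG(\F(q,\tau x)-w)\,\mathrm d\tau$ has
$\nabla_xP=G(\F-w)$. Let $\cL=P(q,x)-P(q,g(q))$ and
$\zeta=g(q)+\tau(x-g(q))$. Since $\nabla_xP(q,g(q))=0$,
\begin{align*}
\cL&=\sum_iG_i^T(x-g(q))\int_0^1(\F_i(q_i,\zeta)-w_i)\,\mathrm d\tau,\\
\frac{\partial\cL}{\partial q_i}
&=G_i^T(x-g(q))\int_0^1\partial_s\F_i(q_i,\zeta)\,\mathrm d\tau.
\end{align*}
By \eqref{eq:sign}, $\cL\ge0$ and $\dot\cL\le-\dot q^TG^T\dot x$.

We pair $\cL$ with a coercive function of $q$ in place of $\cS$. Put
$\gamma_i(s)=G_i^Tg(se_i)$. By \eqref{eq:sign}, $G_i^Tx-\gamma_i(s)$ has
the sign of $\F_i(s,x)-w_i$ whenever the latter is nonzero. Applying this
at $s'>s$ and $x=g(se_i)$ shows that $\gamma_i$ is decreasing. Define
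\[
\Psi(q)=\eta M\log\sum_j\frac{x_j^*}{M}e^{(Gq)_j/\eta}
-\sum_i\int_0^{q_i}\gamma_i(s)\,\mathrm ds.
\]
Jensen's inequality gives
$\Psi(q)\ge\sum_i\int_0^{q_i}(G_i^Tx^*-\gamma_i(s))\,\mathrm ds$. Each
integrand is increasing and is positive for $s>q_i^*$, so
$\Psi(q)\to\infty$ as $\|q\|_1\to\infty$. Since
$\partial\Psi/\partial q_i=G_i^Tu-\gamma_i(q_i)$ and $u=x+\dot x$,
\[
\tfrac{\mathrm d}{\mathrm dt}(\Psi+\cL)
\le\textstyle\sum_i\dot q_i\,(G_i^Tx-\gamma_i(q_i)).
\]
The right side is negative unless $\dot q=0$. Hence solutions are
bounded. By LaSalle's principle \cite{Khalil}, $q$ is constant along
every complete solution in an $\omega$-limit set. Such a solution obeys
$\dot x=u-x$ with constant $u$ and is bounded in backward time, so $x=u$.
Thus every limit point $(\bar q,\bar x)$ is an equilibrium.

By \eqref{eq:row}, $u(Gq^*)=x^*$. As $u$ is the gradient of a convex
function,
\[
\textstyle\sum_i(\bar q_i-q_i^*)\,G_i^T(\bar x-x^*)\ge0.
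\]
If $q_i^*<s<\bar q_i$, then $\F_i(s,\bar x)<w_i<\F_i(s,x^*)$, so
$G_i^T\bar x<\gamma_i(s)<G_i^Tx^*$ and the $i$-th term is negative. The
case $\bar q_i<q_i^*$ is symmetric. Therefore $\bar q=q^*$ and
$\bar x=u(Gq^*)=x^*$. \qed

\subsection{Proof of Proposition~\ref{prop:limits}}
Let $p=G(q)$ be $\delta$-antipassive. For fixed $q$, consider the
constant one-forms $\omega_i=(\partial G/\partial q_i)^T\mathrm dx$ on
$\X^\circ$. Inequality \eqref{eq:anti} is affine in $\dot x$, which can
be any tangent vector. Hence
\begin{align}\label{eq:exact}
\mathrm d_x\cL=\textstyle\sum_i(\F_i-w_i)\,\omega_i.
\end{align}

(i) Here $\omega_l=G_l^T\mathrm dx$. By \eqref{eq:exact},
$\sum_l\F_l\omega_l$ integrates to zero around every closed curve in
$\X^\circ$. Letting $q_l\to0$ for all $l\ne i$ shows the same for
$\F_i\omega_i$. Thus $\mathrm d_x\F_i\wedge\omega_i=0$, which is the
claim because $\omega_i\neq0$.

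(ii) Put $\Omega_j=\sum_{i:\,j\in\mathbb N_i}\phi_i(q_i)\omega_i$. The
exterior derivative of \eqref{eq:exact} gives
$\sum_jx_j^{\beta-1}\,\mathrm dx_j\wedge\Omega_j=0$. The functions
$x_j^{\beta-1}$ are linearly independent on $\X^\circ$. To see this, let
a single coordinate tend to zero if $\beta<1$, and let $x$ tend to a
vertex if $\beta>1$. So $\mathrm dx_j\wedge\Omega_j=0$, that is,
$\Omega_j=\mu_j\,\mathrm dx_j$ for scalars $\mu_j$.

Strategies $j$ and $7-j$ serve complementary pairs, so
\[
\Omega_1+\Omega_6=\Omega_2+\Omega_5=\Omega_3+\Omega_4.
\]
Any four of the six forms $\mathrm dx_j$ are independent on $\X^\circ$.
Hence all $\mu_j$ vanish, and $\phi_i\omega_i+\phi_l\omega_l=0$ for all
$i\ne l$. Applying this to the three pairs among any three tasks gives
$\omega_i=0$ for every $i$. As $q$ was arbitrary, the payoff differences
are constant.

(iii) Let $M=1$ and
\[
\F_i=\tanh(q_i)\big(0.1+(x_1-x_2)^2(1+x_i)\big),\quad i=1,2.
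\]
Let $w$ move along the two segments from $(1.7,0.5)$ to $(0.5,0.5)$ to
$(0.5,1.7)$. Every such $w$ is feasible, using $x=e_1$ or $x=e_2$. None
has a stationary point with $x_1=1/2$. Stationary points have $x_1>0.6$
at the first endpoint and $x_1<0.4$ at the last.

Suppose the closed loop had a globally asymptotically stable equilibrium
in $\mathbb D$ for each such $w$. An asymptotically stable equilibrium of
a locally Lipschitz vector field has a smooth Lyapunov function with
negative definite derivative \cite[Theorem~4.17]{Khalil}. Each small
sublevel set of this function remains forward invariant under
sufficiently small changes of $w$, and so it contains the new globally
attractive equilibrium. The equilibrium would thus be continuous in $w$,
and its coordinate $x_1$ would take the value $1/2$ somewhere on the
path. This is a contradiction. \qed

\end{document}
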